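# On the Cost of Tree-based Similarity Functions: a Square-Root Law in the Number of Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree-based similarity function scores a pair of observations by comparing their features one after another. The ROC guarantee for such functions in [8] assumes that the available splits contain the optimal decision regions, so that there is no bias. This article determines the worst-case bias. With $K$ classes and arbitrary features, the best tree or forest making $D$ comparisons per pair is at distance $\min\{1,\sqrt K/D\}\,e^{-\Theta(D/K)}$ from the optimal ROC curve in sup norm, for the worst distribution and up to universal constants. For every distribution, an explicit forest of $O(\sqrt K/\varepsilon)$ trees of logarithmic depth, built from the class posterior probabilities, is within $\varepsilon$ of the optimal curve. In contrast, for a small constant $\varepsilon$, a single tree with polynomially many leaves may need depth $\Omega(K/\log^2K)$, and a cosine or Mahalanobis similarity may need an embedding of dimension $\Omega(K)$. Forests thus have a nearly quadratic worst-case advantage over both in the number of operations per pair. The results concern approximation, not sample size or storage.

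**Keywords:** Similarity Learning · ROC Analysis · Ranking Forests · Approximation Rates · Communication Complexity.

## 1 Introduction

Biometric verification and retrieval systems rely on a function that tells whether two observations are likely to belong to the same class. The number $K$ of classes is typically very large. Features are extracted once per observation, whereas the similarity is evaluated on a great many pairs, so the work needed for one pair matters. In [20], the problem is cast as bipartite ranking of pairs, with the ROC curve as performance measure. Clémençon and Vogel [8] adapt the TreeRank algorithm [7] and Ranking Forests [6] to this setting, using symmetric splits on sums and absolute differences of features (see [18] for another forest-based approach). They prove a rate in sup norm, assuming that all level sets of the optimal similarity are candidate splits. Model bias, and the merits of trees relative to embeddings, are examined there only by experiment. Two basic questions remain. How many comparisons does a tree-based rule need to be nearly optimal? Can it do anything that an embedding of comparable cost cannot?

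We answer both questions in the worst case over distributions, with the features chosen freely. Theorem 1 gives the best error achievable with $D$ comparisons, for all $K$ and $D$ and without logarithmic gaps. For a sufficiently small constant error, the results read as follows.

| Similarity function | Worst-case requirement | Result |
|---|---|---|
| Tree or forest of any size | $\Theta(\sqrt K)$ comparisons per pair | Theorem 1 |
| Forest of size polynomial in $K$ | $O(\sqrt K\log K)$ comparisons per pair | Theorem 2 |
| Single tree of size polynomial in $K$ | $\Omega(K/\log^2K)$ comparisons per pair | Theorem 3 |
| Inner product, cosine or Mahalanobis rule | dimension $\Omega(K)$ | Theorem 4 |

Our approach is to view a similarity tree as a conversation between the two observations, and it borrows from communication complexity. The threshold $\sqrt K$ is known for set disjointness under product distributions [2, 4, 13]. Bounding the spread of an inner product on large rectangles is the method of [5, 19] for the Gap-Hamming problem; see [11, 17] for related lower bounds. Asymmetric lower bounds go back to [16], and the link between one-way communication and VC dimension to [15]. The closest work on the algorithmic side is [10]. It shows that interaction can improve the Monte Carlo error from $M^{-1/2}$ to $M^{-1}$, proves trade-offs between the two parties' messages, and estimates the inner product of two probability vectors within $\varepsilon$ using $\widetilde\Theta(\varepsilon^{-2/3})$ bits. At the precision $1/K$ needed here, that bound is $K^{2/3}$. We use an error bound that scales with the square root of the inner product, and coordinated sampling, as in [9], to remove the logarithms. Lower bounds on embedding dimension are known for prescribed retrieval patterns and triplet constraints [21, 1]. Ours concerns the population ROC curve of a $K$-class model.

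Section 2 sets up the framework. Section 3 describes the forest and proves the square-root law. Section 4 treats single trees and embeddings. Two simulation lemmas are proved in the Appendix.

## 2 Background and Preliminaries

Throughout, $c$ and $C$ denote positive universal constants that may change from line to line. Logarithms are natural unless a base is shown, and $\mathbb I_{\mathcal C}$ is the indicator of $\mathcal C$.

### 2.1 Similarity Functions and ROC Regret

Let $(X,Y)$ take values in $\mathcal X\times\{1,\dots,K\}$, with $K\ge2$, and let $(X',Y')$ be an independent copy. Write $\mu$ for the law of $X$, and set

$$\eta_k(x)=\mathbb P\{Y=k\mid X=x\},\qquad \eta(x,x')=\sum_{k=1}^K\eta_k(x)\eta_k(x').$$

Then $p_+=\mathbb P\{Y=Y'\}=\mathbb E\eta\ge1/K$, and we assume $p_+<1$. The laws of positive and negative pairs are

$$F_+(\mathcal C)=\frac{\mathbb E[\eta\,\mathbb I_{\mathcal C}]}{p_+},\qquad F_-(\mathcal C)=\frac{\mathbb E[(1-\eta)\mathbb I_{\mathcal C}]}{1-p_+}.$$

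A *similarity function* is a measurable symmetric map $s:\mathcal X^2\to\mathbb R$. Its *level sets* are the sets $\{s>\theta\}$ and $\{s\ge\theta\}$. Its ROC curve joins the points $(F_-(\mathcal C),F_+(\mathcal C))$ of its level sets, with jumps filled by segments. By the Neyman–Pearson lemma, $s^*=\eta$ has the highest curve, denoted $\mathrm{ROC}^*$. As in [8], accuracy is measured by

$$D_\infty(s,s^*)=\sup_{0<\alpha<1}\{\mathrm{ROC}^*(\alpha)-\mathrm{ROC}_s(\alpha)\}.$$

For $\theta\in[0,1)$, put $\tau_\theta=\theta(1-p_+)/((1-\theta)p_+)$ and

$$\Lambda_\theta(\mathcal C)=F_+(\mathcal C)-\tau_\theta F_-(\mathcal C)=\frac{\mathbb E[(\eta-\theta)\mathbb I_{\mathcal C}]}{p_+(1-\theta)}.$$

The *regret* of a set $\mathcal C$ is

$$\mathrm{Reg}_\theta(\mathcal C)=\max\Lambda_\theta-\Lambda_\theta(\mathcal C)=\frac{\mathbb E\big[|\eta-\theta|\,\mathbb I_{\mathcal C\triangle\{\eta>\theta\}}\big]}{p_+(1-\theta)}.\tag{1}$$

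Let $\mathrm{Reg}(s)$ be the supremum over $\theta\in[0,1)$ of $\mathrm{Reg}_\theta\{s>\theta\}$ and $\mathrm{Reg}_\theta\{s\ge\theta\}$. Removing a subset from $\mathcal C$ increases its regret by at most the $F_+$-measure of that subset.

**Lemma 1.** *(i) For every $\theta\in[0,1)$, $D_\infty(s,s^*)$ is at least the infimum of $\mathrm{Reg}_\theta$ over the level sets of $s$.*

*(ii) Suppose that $0\le s\le1$, and that $\eta=1$ wherever $s=1$. Then, with $0/0=0$,*

$$D_\infty(s,s^*)\le\mathrm{Reg}(s)\le\frac1{p_+}\,\mathbb E\,\frac{|s-\eta|}{1-s}.$$

*Proof.* We have $\max\Lambda_\theta=\sup_\alpha\{\mathrm{ROC}^*(\alpha)-\tau_\theta\alpha\}$. Each point of $\mathrm{ROC}_s$ is a convex combination of the points of two level sets. This gives (i).

In (ii), the two level sets for abscissa $\alpha$ are $\{s>\theta\}$ and $\{s\ge\theta\}$ for some $\theta\in[0,1]$. Since $F_-\{s\ge1\}=0<\alpha$, we have $\theta<1$. Hence

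$$\mathrm{ROC}_s(\alpha)-\tau_\theta\alpha\ge\max\Lambda_\theta-\mathrm{Reg}(s)\ge\mathrm{ROC}^*(\alpha)-\tau_\theta\alpha-\mathrm{Reg}(s).$$

On the symmetric difference in (1), $\theta$ lies between $s$ and $\eta$. There, $|\eta-\theta|/(1-\theta)=|1-\frac{1-\eta}{1-\theta}|$ is at most $|1-\frac{1-\eta}{1-s}|=|s-\eta|/(1-s)$. ∎

### 2.2 Similarity Trees and Forests - Counting Comparisons

A *comparison* is a set of the form

$$\{(x,x'):\phi(x)+\phi(x')\in I\}\quad\text{or}\quad\{(x,x'):\phi(x)-\phi(x')\in I\}.$$

Here the *feature* $\phi:\mathcal X\to\mathbb R$ is any measurable function, and $I$ is an interval, symmetric about $0$ in the second case. This covers the splits made by CART on the symmetric coordinates of [8], as well as the families $\mathcal C_{\rm sq}$ and $\mathcal C_{\rm diag}$ of that paper, applied to any representation of the data.

A *similarity tree* is a binary tree with one comparison at each internal node and a real score at each leaf. A *forest* is a function of the outputs of several similarity trees. Running its trees in turn gives a single tree whose depth is the sum of their depths. Likewise, a ranking tree whose splits are themselves CART trees unfolds into a similarity tree. A lower bound on depth therefore applies to the number of comparisons per pair in all these models.

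The proofs also use asymmetric trees. A *query* is a set $\{(x,x'):h(x')\in I(x)\}$, where $h$ is a measurable real function and $I(x)$ is an interval depending measurably on $x$. Comparisons are queries. So are the *one-sided questions* $\{x\in E\}$ and $\{x'\in E\}$.

Let $\nu=\nu_1\otimes\nu_2$ be a product probability. A *rectangle partition* is a countable partition of $\mathcal X^2$, up to a $\nu$-null set, into sets $A\times A'$. Its two entropies are

$$H_1=\mathbb E_\nu\log\frac1{\nu_1(A)},\qquad H_2=\mathbb E_\nu\log\frac1{\nu_2(A')},$$

where $A\times A'$ is the cell containing the random pair.

**Lemma 2.** *Let $T$ be a tree of queries with depth at most $D\ge1$ and at most $N$ leaves, and let $\nu$ be a product probability.*

*(a) Some rectangle partition refining the leaves of $T$ has $H_1+H_2\le6D$.*

*(b) Some rectangle partition refining them has $H_1\le\log N+3$ and $H_2\le2D\log(8D^2)$.*

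*(c) There is a tree of one-sided questions of depth at most $40D$ whose leaves each lie in a leaf of $T$, apart from exceptional leaves of total $\nu$-measure at most $e^{-2D}$.*

**Lemma 3.** *Let $T$ be a tree of one-sided questions of depth $D$. There is a similarity tree of depth at most $2D$ each of whose leaves has the form $(A\times A')\cup(A'\times A)$, with $A\times A'$ contained in a leaf of $T$.*

## 3 A Square-Root Law for Similarity Trees and Forests

Define

$$\mathcal E(K,D)=\sup_P\ \inf_s\ D_\infty(s,s^*),$$

where $P$ ranges over all distributions with $K$ classes, on any feature space, and $s$ over all similarity trees of depth at most $D$.

**Theorem 1.** *For all $K\ge2$ and $D\ge1$,*

$$c\,\min\Big\{1,\frac{\sqrt K}{D}\Big\}\,e^{-CD/K}\ \le\ \mathcal E(K,D)\ \le\ C\,\min\Big\{1,\frac{\sqrt K}{D}\Big\}\,e^{-cD/K}.$$

*Moreover, $\mathcal E(K,D)\to1$ when $D/\sqrt K\to0$. The lower bounds hold with equiprobable classes.*

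There are thus three regimes. Well below $\sqrt K$ comparisons, almost the whole height of the ROC curve can be lost. Between $\sqrt K$ and $K$, the error is of order $\sqrt K/D$. Beyond $K$, it decays exponentially. We first give an explicit forest that attains the middle regime up to a logarithm, and then prove the theorem.

### 3.1 A Stratified Similarity Forest

The sup norm includes arbitrarily small false positive rates. By Lemma 1, these call for relative accuracy on $1-\eta$, so we treat the largest term of $\eta$ separately.

Fix a pair $(x,x')$ and write $u_k=\eta_k(x)$, $v_k=\eta_k(x')$. Call class $k$ *dominant* if $u_k+v_k>1$. There is at most one dominant class. If $k$ is dominant, set $t=u_kv_k$ and $\Delta=2-u_k-v_k$. If no class is dominant, set $t=0$ and $\Delta=1$. In both cases let $r=\eta-t$. Then

$$u_l+v_l\le\Delta\ \text{ for non-dominant } l,\qquad r\le\frac{\Delta^2}2,\qquad 1-t\ge\frac{3\Delta}4,\qquad \sqrt r\le2\Delta\sqrt\eta.\tag{2}$$

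To see this, suppose first that no class is dominant. Then $u_lv_l\le(u_l+v_l)/4$ for all $l$, so $r\le1/2$. If $k$ is dominant, put $w=1-u_k$ and $w'=1-v_k$. Then $\Delta=w+w'<1$, $t=1-\Delta+ww'$ and $r\le ww'\le\Delta^2/4$. This gives the first three inequalities and, when a class is dominant,

$$0\le\eta-(1-\Delta)\le\Delta^2/2.\tag{3}$$

The last inequality in (2) follows from $r\le\eta$ when $\Delta\ge1/2$. Otherwise it follows from $\eta>1/2$ and $r\le\Delta^2/2$.

Fix an integer $M\ge2$. Put $\delta=1/(KM^2)$ and $\mathcal H=\{\Delta\le1/M\}$. Let $k_0(x)$ be the smallest maximizer of $k\mapsto\eta_k(x)$. We write $\mathbb E_\xi$ for expectation over the auxiliary randomness of a construction.

**Lemma 4.** *There is a similarity tree $t_0$ of depth at most $C\log(KM)$, using the features $k_0,\eta_1,\dots,\eta_K$, with the following property. Let $\rho$ be a random symmetric function that vanishes on $\mathcal H$ and satisfies, at every other pair,*

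$$0\le\rho\le2\Delta/3,\qquad \mathbb E_\xi|\rho-r|\le C\big(\sqrt r/M+\delta\big).\tag{4}$$

*Then $s=t_0+\rho$ satisfies the hypothesis of Lemma 1(ii), and $\mathbb E_\xi\mathrm{Reg}(s)\le C/(M\sqrt{p_+})$.*

*Proof.* Bisection on the sum and the absolute difference of $k_0$ reveals the unordered pair $\{k_0(x),k_0(x')\}$. A dominant class must be one of these two. Three more comparisons therefore identify it, if it exists, and decide membership of $\mathcal H$.

If no class is dominant, output $0$. If $k$ is dominant and the pair is outside $\mathcal H$, bisect on $u_k+v_k$ and $|u_k-v_k|$, and output a nonnegative value in $[t-\delta,t]$.

On $\mathcal H$, the quantity $1-\Delta=u_k+v_k-1$ lies in $[1-1/M,1]$. Form a grid from the two endpoints and at most $M$ quantiles, so that $F_+(\mathcal H\cap\{1-\Delta\in J\})\le1/M$ for every open interval $J$ between consecutive grid points. Output $1-\Delta$ rounded down to the grid, which is found by bisection. This defines $t_0$.

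Let $\tilde s$ equal $1-\Delta$ on $\mathcal H$ and $s$ elsewhere. On $\mathcal H$ we have $\eta\ge1/2$, and (3) gives

$$\frac{|\tilde s-\eta|}{1-\tilde s}\le\frac\Delta2\le\frac{\sqrt\eta}M.$$

Outside $\mathcal H$, (2) and (4) give $1-\tilde s\ge\Delta/12$, so

$$\mathbb E_\xi\frac{|\tilde s-\eta|}{1-\tilde s}\le\frac C\Delta\Big(\frac{\sqrt r}M+\delta\Big)\le\frac CM\Big(\sqrt\eta+\frac1K\Big).$$

Both $s$ and $\tilde s$ take values in $[0,1]$. They equal $1$ only when $\Delta=0$, in which case $\eta=1$. Since $\mathbb E\sqrt\eta\le\sqrt{p_+}$ and $1/K\le p_+$, Lemma 1(ii) yields $\mathbb E_\xi\mathrm{Reg}(\tilde s)\le C/(M\sqrt{p_+})$.

The pairs that rounding removes from a given level set all have $1-\Delta$ in a single interval $J$. Hence $\mathrm{Reg}(s)\le\mathrm{Reg}(\tilde s)+1/M$. ∎

It remains to estimate $r$. Set $g_k=u_kv_k/(u_k+v_k)$ for non-dominant $k$, with $0/0=0$, and $g_k=0$ for the dominant class. Then

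$$r=\sum_ku_kg_k+\sum_kv_kg_k.$$

Each sum is an expectation under one of the two posteriors, which we approximate by stratified sampling.

> **The Stratified Similarity Forest**
>
> **Input.** Posterior probabilities $\eta_1,\dots,\eta_K$ and an integer $M\ge2$.
>
> 1. (Features.) Draw $\xi_1,\dots,\xi_M$ independently and uniformly in $(0,1]$, once for all observations. For $1\le i\le M$, set
> $$k_i(x)=\min\{k:\ \eta_1(x)+\dots+\eta_k(x)\ge(i-1+\xi_i)/M\}.$$
> 2. (Trees.) For $1\le i\le M$, tree $t_i$ proceeds as follows.
>    - Identify the dominant class, if any, as $t_0$ does. Output $0$ on $\mathcal H$.
>    - Find the unordered pair $\{k_i(x),k_i(x')\}$ by bisection.
>    - For each class $k$ in this pair, find $u_k+v_k$ and $|u_k-v_k|$ within $\delta$.
>    - Output the infimum of $(g_{k_i(x)}+g_{k_i(x')})/M$ over the leaf reached.
> 3. (Output.) Return $s=t_0+t_1+\dots+t_M$, with $t_0$ from Lemma 4.

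Every split thresholds the sum or the absolute difference of one of $K+M+1$ fixed features. These are the splits used by Symmetric LeafRank with CART in [8].

**Theorem 2.** *For every distribution with $K$ classes and every $M\ge2$, each tree of this forest has depth at most $C\log(KM)$, and*

$$\mathbb E_\xi D_\infty(s,s^*)\le\frac C{M\sqrt{p_+}}\le\frac{C\sqrt K}M.$$

*Proof.* The depth bound is immediate. Fix a pair outside $\mathcal H$ and put

$$G=\frac1M\sum_{i=1}^Mg_{k_i(x)},\qquad G'=\frac1M\sum_{i=1}^Mg_{k_i(x')}.$$

Then $\mathbb E_\xi G=\sum_ku_kg_k$, and so $\mathbb E_\xi(G+G')=r$.

Divide $(0,1]$ into consecutive intervals of lengths $u_1,\dots,u_K$. If the stratum $((i-1)/M,i/M]$ lies within one of them, $g_{k_i(x)}$ is not random. Each of the $K$ intervals meets at most two of the remaining strata. By independence and the inequality $g_k^2\le u_kv_k/4$,

$$\mathrm{Var}_\xi\,G\le\frac2{M^2}\sum_kg_k^2\le\frac r{2M^2}.$$

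The same holds for $G'$. Therefore

$$\mathbb E_\xi|G+G'-r|\le\sqrt{2r}/M.\tag{5}$$

By (2), $g_k\le\Delta/4$ for all $k$, so $G+G'\le\Delta/2$. The function $uv/(u+v)$ is Lipschitz in $(u+v,|u-v|)$. Hence $\rho=t_1+\dots+t_M$ is nonnegative and lies in $[G+G'-C\delta,\,G+G']$. Thus (4) holds, and Lemmas 4 and 1 conclude the proof. ∎

Away from the smallest false positive rates, the forest can be built from a fitted classifier alone.

**Corollary 1.** *Suppose that there are $K>8$ equiprobable classes. Let $(\hat\eta_k(x))_k$ be a fixed probability-vector estimate with $\mathbb E\hat\eta_k(X)\le2/K$ for all $k$, and put $\varepsilon_0=\mathbb E\sum_k|\hat\eta_k(X)-\eta_k(X)|$. Build $t_1,\dots,t_M$ from the $\hat\eta_k$, treating every class as non-dominant and $\mathcal H$ as empty. Then $s=t_1+\dots+t_M$ satisfies*

$$\mathbb E_\xi\sup_{8/K<\alpha<1}\{\mathrm{ROC}^*(\alpha)-\mathrm{ROC}_s(\alpha)\}\le6\varepsilon_0+C\sqrt K/M.$$

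*Proof.* Let $\beta=K\,\mathbb E|s-\eta|$. We claim that the supremum is at most $2\beta$, and may assume $\beta\le1$. Then $F_-\{s>1/2\}\le4\,\mathbb Es\le8/K$. Thus abscissas $\alpha>8/K$ correspond to thresholds $\theta\in[0,1/2]$, for which the regrets (1) of both level sets are at most $2\beta$. The claim follows as in Lemma 1.

Put $\hat\eta(x,x')=\sum_k\hat\eta_k(x)\hat\eta_k(x')$. Independence of $X$ and $X'$ gives $\mathbb E|\hat\eta-\eta|\le3\varepsilon_0/K$ and $\mathbb E\hat\eta\le2/K$. The proof of (5) gives $\mathbb E_\xi|s-\hat\eta|\le\sqrt{2\hat\eta}/M+C\delta$. Hence $\mathbb E_\xi\beta\le3\varepsilon_0+C\sqrt K/M$. ∎

### 3.2 Removing the Logarithm - Upper Bound Analysis

The forest spends about $\log K$ comparisons naming each sampled class. To prove the upper bound in Theorem 1, we match classes without naming them. Let $M\ge\max\{2,\sqrt K\}$.

**Step 1: randomized rounding.** Draw $\xi_1,\dots,\xi_K$ independently and uniformly in $(0,1]$, and set

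$$n_k=\#\{n\in\{0,1,\dots\}:\ n+\xi_k\le M^2u_kv_k\},\qquad \rho_0=M^{-2}\sum_{k\text{ non-dominant}}n_k.$$

The $n_k$ are independent, with mean $M^2u_kv_k$ and variance at most $M^2u_kv_k$. Therefore $\mathbb E_\xi|\rho_0-r|\le\sqrt r/M$.

**Step 2: locating the nonzero terms when $M<K$.** Put $\tilde u_k=Mu_k/\sqrt{\xi_k}$ and $\tilde v_k=Mv_k/\sqrt{\xi_k}$. For $j\in\mathbb Z$, let $\ell_j(x)=\#\{k:\tilde u_k\ge2^j\}$. This is a sum of independent indicators with probabilities $\min\{1,Mu_k2^{-j}\}^2\le Mu_k2^{-j}$. Its mean and variance are thus at most $M2^{-j}$. Let $J=\lceil2\log_2M\rceil$ and

$$\Gamma(x)=\sum_{j=0}^{J-1}\big[(3+2j)\,\ell_j(x)+4^{-j}\ell_{-j-1}(x)\big].$$

The mean of $\Gamma(x)$ is at most $14M$. By Minkowski's inequality, its standard deviation is at most $C\sqrt M$. Call $x$ *bad* if $\Gamma(x)>15M$ or $\ell_J(x)>0$. By the Chebyshev and Markov inequalities, each $x$ is bad with probability at most $C/M$.

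Suppose that neither observation is bad, which takes two queries to check. If $n_k\ge1$, then $\tilde u_k\tilde v_k\ge1$. So, for some $0\le j<J$, class $k$ belongs to one of the sets

$$\{k:2^j\le\tilde u_k<2^{j+1}\}\cap\{k:\tilde v_k\ge2^{-j-1}\},$$
$$\{k:2^j\le\tilde v_k<2^{j+1}\}\cap\{k:2^{-j-1}\le\tilde u_k<1\}.$$

These $2J$ sets are disjoint. Each is the intersection of a first list, determined by one observation, with a second list, determined by the other.

We intersect the lists by block merging [14]. Sort both by class label and pad them with the value $K+1$. For each element of the first list, advance a pointer through the second in steps of $4^j$, for as long as the entry one step ahead is smaller. Then bisect within the next block and test for equality. Every test is a query. For lists of lengths $m$ and $m'$, the number of queries, including end-of-list tests, is at most $1+(3+2j)m+4^{-j}m'$. The total is at most $2J+\Gamma(x)+\Gamma(x')\le CM$, and at most $CM$ classes are located.

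**Step 3: computing the terms.** A located class has a known position in both lists. At the current node it is therefore a function of $x$ alone, and also a function of $x'$ alone. Its dominance can be tested by one query, and so can each inequality $M^2u_kv_k\ge n+\xi_k$. Doubling and bisection find $n_k$ with at most $C\log(2+M(u_k+v_k))$ queries.

For $M<K$, the sum of these costs over the located classes is at most $CM$. For $M\ge K$, we skip Step 2, declare no observation bad, and process all classes. By concavity this costs at most $CK\log(2+2M/K)$.

Set $\rho=0$ if the pair is in $\mathcal H$, if one of its members is bad, or if $\rho_0>2\Delta/3$. Otherwise set $\rho=\rho_0$. The last test is one query once $\rho_0$ and the dominant class are known. If $\rho_0>2\Delta/3$, then $r\le3|\rho_0-r|$, because $r\le\Delta/2$. Outside $\mathcal H$ we thus have

$$\mathbb E_\xi|\rho-r|\le3\sqrt r/M+Cr/M.$$

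So $\rho$ is symmetric and satisfies (4). By Lemma 4, we can fix $\xi$ so that $s=t_0+\rho$ has $\mathrm{Reg}(s)\le C\sqrt K/M$. Since $\log(KM)\le3\log M$, in both cases $s$ is computed by a tree of queries of depth at most $C_1K\log(1+M/K)$, for a universal constant $C_1$.

**Step 4: returning to symmetric splits.** Let $C_2$ be a large constant. The upper bound is trivial for $D<C_2\sqrt K$, so assume $D\ge C_2\sqrt K$. Put

$$D'=\lfloor D/80\rfloor,\qquad M=\big\lfloor K\big(e^{D'/(C_1K)}-1\big)\big\rfloor.$$

Since $e^z-1\ge ze^{z/2}$ for $z\ge0$, we have $M\ge cDe^{cD/K}\ge\max\{2,\sqrt K\}$. The tree of Step 3 has depth at most $D'$.

Apply Lemma 2(c) with $\nu=\mu\otimes\mu$, and then Lemma 3. We obtain a similarity tree of depth at most $D$. As $s$ is symmetric, it is constant on each leaf, apart from leaves of total measure at most $2e^{-2D'}$. Give those leaves the score $0$ and the others the value of $s$, and call the result $s'$. Since $F_+\le K\,\mu\otimes\mu$ and $K\le D^2$,

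$$D_\infty(s',s^*)\le\mathrm{Reg}(s')\le\frac{C\sqrt K}M+2Ke^{-2D'}\le\frac{C\sqrt K}D\,e^{-cD/K}.$$

This proves the upper bound in Theorem 1. ∎

### 3.3 Optimality - Lower Bound Analysis

We use two models. Both rely on the following inequality, valid for independent random vectors $U,U'$ with covariance matrices $\Sigma,\Sigma'$:

$$\mathrm{Var}\langle U,U'\rangle=\mathrm{tr}(\Sigma\Sigma')+(\mathbb EU)^\top\Sigma'\,\mathbb EU+(\mathbb EU')^\top\Sigma\,\mathbb EU'\ \ge\ \mathrm{tr}(\Sigma\Sigma').\tag{6}$$

**The shortlist model.** In this model, an observation narrows its class down to a list of candidates, and observations come in two qualities. Fix $a_1,a_2\in(0,K/2]$ and put

$$q_i=a_i/K,\qquad\lambda=a_1a_2/K,\qquad\sigma^2=\lambda(1-q_1)(1-q_2)\in[\lambda/4,\lambda].$$

Draw $Y$ uniformly and, independently, a type $i\in\{1,2\}$ uniformly. Let $S$ contain $Y$, and each other label independently with probability $q_i$. The observation is $X=(i,S)$, and the posterior is uniform on $S$.

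Let $\nu_i$ be the law of $(i,S)$ when every label is included independently with probability $q_i$, and let $\nu=\nu_1\otimes\nu_2$. Then

$$\mathbb P\{X=(i,S)\mid Y=k\}=\nu_i(i,S)\,\mathbb I\{k\in S\}/(2q_i).$$

On pairs of types $(1,2)$, the densities of $F_+$ and $\mu\otimes\mu$ with respect to $\nu$ are therefore $|S\cap S'|/(4\lambda)$ and $|S||S'|/(4\lambda K)$. Since $F_+-\mu\otimes\mu=(1-1/K)(F_+-F_-)$, on these pairs

$$\frac{d(F_+-F_-)}{d\nu}=\frac W{4\lambda(1-1/K)},\qquad W=|S\cap S'|-\frac{|S||S'|}K.\tag{7}$$

Here $\Lambda_{1/K}=F_+-F_-$. Counting only the types $(1,2)$ and $(2,1)$ in (1), we find that every symmetric set $\mathcal C$ satisfies

$$\mathrm{Reg}_{1/K}(\mathcal C)\ge\frac1{2\lambda}\big(\mathbb E_\nu W_+-\mathbb E_\nu[W\mathbb I_{\mathcal C}]\big).\tag{8}$$

When $a_1=a_2$, we may omit the type from the observation. Then (8) holds with $1/\lambda$ in place of $1/(2\lambda)$.

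Identify lists with their indicator vectors, and put $W_0=\sum_k(S_k-q_1)(S'_k-q_2)$. Under $\nu$, both $W$ and $W_0$ are centered, and $W_0-W=(|S|-a_1)(|S'|-a_2)/K$. Hence

$$\mathbb E_\nu W_0^2=\sigma^2,\qquad\mathbb E_\nu(W-W_0)^2=\sigma^2/K.\tag{9}$$

The next lemma bounds the second term in (8).

**Lemma 5.** *Suppose that $\mathcal C$ differs by $\nu$-measure at most $\zeta$ from a union of cells of a rectangle partition with entropies $H_1,H_2$. Then*

$$\mathbb E_\nu[W\mathbb I_{\mathcal C}]\le\sigma\Big\{\Big(\frac{H_1}{a_1}+\frac{H_2}{a_2}\Big)^{1/4}+K^{-1/2}+\sqrt\zeta\Big\}.$$

*Proof.* Fix a cell $A\times A'$ of positive measure. Under $\nu_1(\cdot\mid A)$, let $\pi_k$ be the probability that $S_k=1$ given $S_1,\dots,S_{k-1}$. Let $d_k$ be the expectation of the Bernoulli relative entropy $\mathrm{kl}(\pi_k,q_1)$. By the chain rule, $\sum_kd_k=\log(1/\nu_1(A))$.

Relative entropy dominates squared Hellinger distance, and $(y,z)\mapsto yz$ is $1$-Lipschitz on the unit disc. Consequently $\sqrt{\pi(1-\pi)}\ge\sqrt{q(1-q)}-\sqrt{\mathrm{kl}(\pi,q)}$. Put $e_k=\sqrt{2d_k/q_1}$. Jensen's inequality and $q_1\le1/2$ give

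$$\mathbb E[\pi_k(1-\pi_k)]\ge q_1(1-q_1)(1-e_k)_+^2,\qquad\frac1K\sum_ke_k\le\sqrt{\frac2{a_1}\log\frac1{\nu_1(A)}}.$$

Let $\Sigma$ be the covariance matrix of $S$ given $A$. Gram–Schmidt orthogonalization gives $\Sigma=LL^\top$ with $L$ lower triangular. Here $L_{kk}^2$ is the mean squared error of the best affine prediction of $S_k$ from its predecessors, so $L_{kk}^2\ge\mathbb E[\pi_k(1-\pi_k)]$.

Treat $S'$ given $A'$ in the same way, but take the coordinates in reverse order, as in direct-sum arguments for information complexity [3]. This gives numbers $e'_k$ and a factorization $\Sigma'=L'L'^\top$ with $L'$ upper triangular. The matrix $L^\top L'$ is upper triangular, with diagonal entries $L_{kk}L'_{kk}$. By (6),

$$\mathrm{Var}_\nu(W_0\mid A\times A')\ge\|L^\top L'\|_F^2\ge\sum_k(L_{kk}L'_{kk})^2\ge\frac{\sigma^2}K\sum_k(1-2e_k-2e'_k).$$

Let $\overline W_0$ be the conditional expectation of $W_0$ given the cell. Averaging over cells and using the law of total variance,

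$$\mathbb E_\nu\overline W_0^{\,2}\le2\sigma^2\Big(\sqrt{2H_1/a_1}+\sqrt{2H_2/a_2}\Big)\le4\sigma^2\sqrt{H_1/a_1+H_2/a_2}.$$

For a union of cells $\mathcal C'$, it follows that

$$\mathbb E_\nu[W_0\mathbb I_{\mathcal C'}]\le\tfrac12\mathbb E_\nu|\overline W_0|\le\sigma(H_1/a_1+H_2/a_2)^{1/4}.$$

By Cauchy–Schwarz and (9), replacing $\mathcal C'$ by $\mathcal C$ costs at most $\sigma\sqrt\zeta$, and replacing $W_0$ by $W$ costs at most $\sigma/\sqrt K$. ∎

We need two lower bounds on the first term in (8). Since $W$ is centered,

$$\begin{aligned}\mathbb E_\nu W_+&\ge-\mathbb E_\nu[W\,\mathbb I\{S\cap S'=\emptyset\}]\\&=(K-1)q_1q_2(1-q_1)(1-q_2)(1-q_1q_2)^{K-2}\\&\ge\lambda\,(1-\lambda-q_1-q_2-1/K).\end{aligned}\tag{10}$$

Now suppose that $\lambda\ge1$ and $K\ge900$. The summands of $W_0$ are independent, centered and bounded by $1$, so $\mathbb E_\nu W_0^4\le3\sigma^4+\sigma^2\le7\sigma^4$. Hölder's inequality gives $\mathbb E_\nu|W_0|\ge\sigma/\sqrt7$. With (9), this yields $\mathbb E_\nu W_+=\frac12\mathbb E_\nu|W|\ge\sigma/6$. Combining this with (8), Lemma 5 and Lemma 1(i) proves the following.

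**Lemma 6.** *In the shortlist model, let $K\ge900$ and $a_1a_2\ge K$. Suppose that the leaves of a similarity tree $s$ are refined by a rectangle partition with $H_1/a_1+H_2/a_2\le10^{-4}$. Then*

$$D_\infty(s,s^*)\ge\frac\sigma{2\lambda}\Big(\frac16-\frac1{10}-\frac1{30}\Big)\ge\frac1{120}\sqrt{\frac K{a_1a_2}}.$$

*Proof of the lower bounds in Theorem 1.* Suppose first that $K\ge900$ and $6\cdot10^4D\le K/2$. Take $a_1=a_2=\max\{\sqrt K,\,6\cdot10^4D\}$. Lemmas 2(a) and 6 give $\mathcal E(K,D)\ge c\min\{1,\sqrt K/D\}$.

In all other cases $\min\{1,\sqrt K/D\}\le CK^{-1/2}$, so it suffices to prove $\mathcal E(K,D)\ge cK^{-1/2}e^{-CD/K}$. Let $m=\lfloor K/2\rfloor$ and let $X$ be uniform on $[-1,1]^m$. Set

$$\eta_{2j-1}(x)=\frac{1+x_j}K,\qquad\eta_{2j}(x)=\frac{1-x_j}K\qquad(1\le j\le m),$$

and $\eta_K=1/K$ if $K$ is odd. The classes are equiprobable, and $\eta(X,X')=1/K+2V/K^2$ with $V=\langle X,X'\rangle$.

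Given a tree $s$ of depth at most $D$, take the partition of Lemma 2(a) for $\mu\otimes\mu$. Let $\overline V$ be the conditional expectation of $V$ given the cell. Gaussian laws maximize entropy at given covariance, so the covariance $\Sigma$ of $X$ given $A$ satisfies

$$(\det\Sigma)^{1/m}\ge\frac{\mathrm{vol}(A)^{2/m}}{2\pi e}=\frac{2\,\mu(A)^{2/m}}{\pi e}.$$

Use (6), the inequality $\mathrm{tr}(\Sigma\Sigma')\ge m\det(\Sigma\Sigma')^{1/m}$ and Jensen's inequality to obtain

$$\mathbb E(V-\overline V)^2\ge cm\,\mathbb E\big[(\mu(A)\mu(A'))^{2/m}\big]\ge cm\,e^{-12D/m}.$$

Put $\gamma(z)=\mathbb E(V-z)_+-\mathbb E(\overline V-z)_+\ge0$ and $\gamma^*=\sup_z\gamma(z)$. Then

$$\int_{\mathbb R}\gamma=\tfrac12\mathbb E(V-\overline V)^2,\qquad\gamma(z)\le\mathbb E(|V|-|z|)_+\le\frac{\mathbb EV^4}{|z|^3}\le\frac{m^2}{|z|^3}.$$

Splitting the integral at $|z|=(m^2/\gamma^*)^{1/3}$ gives $\int\gamma\le3(m\gamma^*)^{2/3}$. Hence $\gamma^*\ge c\sqrt m\,e^{-18D/m}$.

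The function $\gamma$ vanishes for $|z|\ge m$. For $|z|<m$, put $\theta=1/K+2z/K^2\in(0,1)$. Every union of cells $\mathcal C$ has $\mathbb E[(V-z)\mathbb I_{\mathcal C}]\le\mathbb E(\overline V-z)_+$, and therefore $\mathrm{Reg}_\theta(\mathcal C)\ge2\gamma(z)/K$. Lemma 1(i) gives $D_\infty(s,s^*)\ge2\gamma^*/K$, which is the required bound.

Finally, let $D/\sqrt K\to0$. Fix $\lambda\in(0,1)$ and use the shortlist model without types, with $a_1=a_2=\sqrt{\lambda K}$. By (8), (10) and Lemmas 1(i), 2(a) and 5,

$$\mathcal E(K,D)\ge1-\lambda-o(1)-\lambda^{-1/2}\big\{(6D/a_1)^{1/4}+K^{-1/2}\big\}=1-\lambda-o(1).$$

As $\lambda$ is arbitrary, $\mathcal E(K,D)\to1$. ∎

## 4 Comparison with Single Trees and Embeddings

### 4.1 Single Trees - A Trade-off between Depth and Size

The forest of Theorem 2 has polynomially many nodes, whereas the tree of Section 3.2 may have exponentially many. A single tree cannot be both small and shallow. In the statement below, leaves are counted with one comparison per internal node.

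**Theorem 3.** *Let $D\ge1$, $N\ge2$ and $D\log(2D)\le cK$. There is a distribution with $K$ equiprobable classes for which every similarity tree $s$ with depth at most $D$ and at most $N$ leaves satisfies*

$$D_\infty(s,s^*)\ge c\,\min\Big\{1,\sqrt{\frac K{D\log(2D)\log N}}\Big\}.$$

*Proof.* We may assume $N\le2^D$. Use the shortlist model with

$$a_1=2\cdot10^4(\log N+3),\qquad a_2=\max\{4\cdot10^4D\log(8D^2),\ K/a_1\}.$$

If $c$ is small enough, then $K\ge900$ and $a_1,a_2\le K/2$. Also $a_1a_2\ge K$. Lemma 2(b) provides a partition with $H_1/a_1+H_2/a_2\le10^{-4}$. Lemma 6 applies, and $a_1a_2\le\max\{K,\,CD\log(2D)\log N\}$. ∎

For $N$ polynomial in $K$, guaranteeing a sufficiently small constant error therefore requires depth $\Omega(K/\log^2K)$. A forest of polynomial size needs only $O(\sqrt K\log K)$ comparisons. Aggregation is usually motivated by stability [6], but here it helps even when the distribution is known.

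### 4.2 Embeddings - A Linear Lower Bound

Say that a similarity function has *dimension at most $d$* if, for each of its level sets $\mathcal C$, the sections $\{x:(x,x')\in\mathcal C\}$, $x'\in\mathcal X$, form a class of VC dimension at most $d$. Consider an inner product, a cosine or a negated Mahalanobis distance, applied to an arbitrary embedding in $\mathbb R^q$. It has dimension at most $q+1$, because the sections are preimages of half-spaces or of balls. Any function of two $q$-bit templates has dimension at most $q$.

The inner product of the posterior vectors in $\mathbb R^K$ is optimal. The next result shows that dimension of order $K$ can be necessary, even on a problem that is easy for trees.

**Theorem 4.** *For every $\varepsilon\in(0,1/2)$ there are $c_\varepsilon,C_\varepsilon>0$ such that, for every $K\ge C_\varepsilon$, some distribution with $K$ equiprobable classes has both of the following properties.*

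*(i) Every similarity function $s$ of dimension at most $c_\varepsilon K$ has $D_\infty(s,s^*)\ge1/2-\varepsilon$.*

*(ii) Some similarity tree $s$ of depth at most $C_\varepsilon\log K$ has $D_\infty(s,s^*)\le\varepsilon$.*

*Proof.* Use the shortlist model with $\lambda=\varepsilon/2$, a large constant $a_1$ depending on $\varepsilon$, and $a_2=\lambda K/a_1$. Put $\zeta=\lambda^3$.

(i) We use the net argument of [4]. Let $s$ have dimension at most $d$, and let $\mathcal C$ be one of its level sets. By Haussler's theorem [12], a class of VC dimension $d$ has a $\zeta$-net in $L^1(\nu_1)$ with at most $e(d+1)(2e/\zeta)^d$ elements. Take such a net $(E_l)$ for the sections of $\mathcal C$. Let $A'_l$ be the set of $x'$ whose section is closest to $E_l$, with ties broken by index.

The rectangles $E_l\times A'_l$ and $E_l^c\times A'_l$ form a partition with $H_1\le\log2$ and $H_2\le C(d+1)\log(1/\zeta)$. The set $\mathcal C$ differs from $\bigcup_lE_l\times A'_l$ by $\nu$-measure at most $\zeta$. By (8), (10) and Lemma 5,

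$$2\,\mathrm{Reg}_{1/K}(\mathcal C)\ge1-2\lambda-\frac{a_1+1}K-\frac\lambda{a_1}-\frac1{\sqrt\lambda}\Big\{\Big(\frac{\log2}{a_1}+\frac{a_1H_2}{\lambda K}\Big)^{1/4}+\frac1{\sqrt K}\Big\}.$$

Choose $a_1$ large, then $c_\varepsilon$ small and $K$ large. For $d\le c_\varepsilon K$, the right-hand side is at least $1-2\varepsilon$. Lemma 1(i) gives the claim.

(ii) Let $\ell=\lceil4(a_1+1)/\varepsilon\rceil$, and let $\mathcal G$ be the set of pairs whose two lists both have more than $\ell$ elements. Put $s=1/K$ on $\mathcal G$, and $s=\eta=|S\cap S'|/(|S||S'|)$ elsewhere. Empty lists have probability zero and can be ignored.

A similarity tree computes $s$ as follows. By bisection it reads the unordered pair of list sizes and, for each $j\le\ell$, the unordered pair of $j$-th list elements, with $0$ for a missing element. Outside $\mathcal G$, the labels read include the whole shorter list. One comparison per label decides whether that label is in both lists. The depth is $O(\ell\log K)$.

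By Lemma 1(ii), $D_\infty(s,s^*)$ is at most the total variation mass $|F_+-F_-|(\mathcal G)$. Both $F_+$ and $F_-$ have marginals $\mu$. By Markov's inequality, pairs in $\mathcal G$ that involve type 1 contribute at most $2(a_1+1)/\ell\le\varepsilon/2$. For pairs of types $(2,2)$, apply (7) and (9) with parameters $(a_2,a_2)$. These pairs contribute at most $\sqrt K/a_2=a_1/(\lambda\sqrt K)$, which is at most $\varepsilon/2$ for large $K$. ∎

## 5 Conclusion

With $K$ classes and freely chosen features, about $\sqrt K$ comparisons per pair are necessary in the worst case, and always sufficient, to come within a small constant of the optimal ROC curve. A forest of shallow symmetric trees achieves this up to a logarithm. Single trees of polynomial size, and embeddings compared by inner products or distances, need nearly linear depth or linear dimension in the worst case. The distributions behind these two separations mix precise observations with vague ones. A forest handles them by letting the precise observation select which features of the other to inspect.

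These are approximation results. The forest stores $K+M+1$ features per observation, and we do not claim that greedy training finds it, although Corollary 1 builds a version from a fitted classifier. We also leave open whether Theorem 3 is sharp for all tree sizes, and whether forests of polynomial size can avoid the logarithm in Theorem 2.

## 6 Appendix

### 6.1 Proof of Lemma 2

Fix an integer $R\ge4$. We answer the queries of $T$ in rounds, revealing information about one observation at a time. The pairs consistent with what has been revealed always form a rectangle, on which the conditional law is a product. We stop on rectangles of measure zero, and count them as exceptional in (c).

Let the current query be $\{h(x')\in I(x)\}$. Use $R-1$ conditional quantiles of $h(X')$ to cut the real line into at most $2R-1$ pieces. Each piece is a point or an open interval of conditional probability at most $1/R$. A round has three steps.

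1. Reveal the piece containing $h(x')$.
2. Reveal whether this piece is an open interval containing an endpoint of $I(x)$. If so, the round *fails*, and the same query is tried again on the smaller rectangle.
3. Otherwise the answer to the query is a function of $x$. Reveal it.

By independence, a round fails with conditional probability at most $2/R\le1/2$. The expected number of rounds is therefore at most $2D$. The final rectangles form a rectangle partition refining the leaves of $T$.

For a final rectangle $A\times A'$, the measure $\nu_2(A')$ is the product of the conditional probabilities of the outcomes of step 1. Likewise, $\nu_1(A)$ is the product of those of steps 2 and 3. So $H_2$ and $H_1$ are the expected sums of the corresponding conditional entropies.

Step 1 has entropy at most $\log(2R-1)$. Step 2 has entropy at most $h_2(2/R)$, where the binary entropy satisfies $h_2(p)\le\min\{\log2,\,2\sqrt p\}$. When an answer is revealed in step 3, the past determines all earlier answers. Its average conditional entropy is thus at most its entropy given those answers alone. By the chain rule, step 3 contributes in total at most the entropy of the leaf of $T$, which is at most $\log N$. Hence

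$$H_1\le\log N+2D\,h_2(2/R),\qquad H_2\le2D\log(2R-1).$$

Taking $R=4$ and using $N\le2^D$ gives (a). Taking $R=4D^2$ gives (b).

For (c), take $R=4$, so that a round uses at most five one-sided questions, and stop after $8D$ rounds. By Hoeffding's inequality, the probability that the simulation is unfinished is at most $\mathbb P\{\mathrm{Bin}(8D,1/2)<D\}\le e^{-2D}$. ∎

### 6.2 Proof of Lemma 3

We descend $T$ while maintaining a cell $(A\times A')\cup(A'\times A)$ with two properties: $A\times A'$ lies in the current node of $T$, and the sets $A,A'$ are equal or disjoint. Initially $A=A'=\mathcal X$.

Suppose that the node asks whether $x\in E$. A question about $x'$ is handled in the same way with $A'$. Let $\phi=\mathbb I_{A\cap E}$.

If $A$ and $A'$ are disjoint, one comparison on $\phi(x)+\phi(x')$ splits the cell into those generated by $(A\cap E)\times A'$ and $(A\setminus E)\times A'$.

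If $A=A'$, two comparisons determine $\phi(x)+\phi(x')\in\{0,1,2\}$. The three resulting cells are generated by $(A\setminus E)^2$, $(A\cap E)\times(A\setminus E)$ and $(A\cap E)^2$.

In every case, the generating rectangle lies in a child of the current node, and its sides are equal or disjoint. Each level of $T$ therefore costs at most two comparisons. ∎
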